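\documentclass[12pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde x}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[On Initialization and Universality]{On Initialization and Universality for Networks with One Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abbe and Sandon proved that SGD can emulate every efficient learning algorithm, using a deep network whose graph and activation are built for the purpose. We show that one fully connected hidden layer of ReLUs is enough. For every efficient algorithm whose hypotheses are networks of this form, there is an initialization from which plain SGD reproduces the algorithm's hypothesis in polynomial time. This holds for uniform inputs, and for arbitrary inputs padded with logarithmically many random bits. In particular, a single initialization lets SGD on one hidden layer learn all $2^n$ parities. The network is too shallow to run the algorithm in its forward pass, so the proof makes the training dynamics run it.
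\end{abstract}

\maketitle

\section{Introduction}

A basic goal in the theory of neural networks is to determine what stochastic gradient descent (SGD) can learn in polynomial time. Abbe and Sandon \cite{AS} showed that, on a suitable network, SGD can learn whatever any efficient algorithm can. Their network is designed in three respects.
\begin{description}
\item[{\em Architecture}] It is a deep graph that contains a circuit for the algorithm.
\item[{\em Activation}] The nonlinearity is chosen so that training leaves this circuit intact.
\item[{\em Initialization}] The initial weights depend on the algorithm, though not on the target.
\end{description}
Which of these is the source of the power? Abbe and Sandon note that their construction needs more than one hidden layer, and \cite{stair} point out that no emulation is known for regular architectures and initializations. With a regular initialization there are cryptographic obstacles \cite{AB}. This leaves the question of whether SGD is universal on a standard architecture, when only the initial weights may be chosen.

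We answer this question affirmatively for the most basic architecture. For $x\in X=\{0,1\}^n$, let $x_0=1$ and $\tx=(x_0,x)$. A network with one hidden layer computes
$$N(x)=b+\sum_i a_i\ReLU(w_i\cdot\tx).$$
By SGD we mean training all weights on the square loss, with a fixed step size $h$ and one fresh example $(x,y)\in X\times\{\pm1\}$ per step. In terms of the \emph{residual} $g=y-N(x)$, a step is
$$a_i\gets a_i+hg\ReLU(w_i\cdot\tx),\qquad w_i\gets w_i+hg\,a_i\one[w_i\cdot\tx>0]\,\tx,\qquad b\gets b+hg .$$

The outcome of this process is a network with one hidden layer, so it can only compete with algorithms whose hypotheses have that form. A \emph{learner of size} $s\ge n$ is a Boolean circuit $\cA$ with at most $s$ gates and inputs. It reads $m$ examples and some random bits, and outputs, in binary, a hypothesis $H(x)=\sum_{i\le s}\pm\ReLU(u_i\cdot\tx)$ with $\|u_i\|\le s$. There is no restriction on how it finds $H$.

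A distribution $\cD$ on $X\times\{\pm1\}$ is \emph{$\ell$-balanced} if the first $\ell$ bits of $x$ are uniform and independent of the other bits of $x$. The label may depend on all of $x$ and may be noisy.

\begin{theorem}\label{main}
There is a constant $C$ with the following property. Let $\cA$ be a learner of size $s$, let $0<\eps<1/2$, and let $C\log(s/\eps)\le\ell\le n$. There are a width and a number of steps $T$, both $\poly(s/\eps)$, a step size $h=1/\poly(s/\eps)$, and a random initialization that can be sampled in time $\poly(s/\eps)$, such that for every $\ell$-balanced $\cD$ the following holds. The network $N_T$ obtained after $T$ steps of SGD can be coupled with the output $H$ of $\cA$ on a sample from $\cD^m$ so that, with probability at least $1-\eps$,
$$\Pr_{x\sim\cD}\big(|N_T(x)-H(x)|>\eps\big)\le\eps .$$
This remains true if every weight is perturbed arbitrarily by at most $h$ at the start and after each step.
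\end{theorem}

The true error of $\sign N_T$ is then at most $\Pr(yH(x)\le 1/2)+\eps$. The weights stay polynomially bounded, so $O(\log(s/\eps))$ bits per weight suffice.

Uniform inputs are $n$-balanced, so for them the data need no modification. Any other distribution becomes balanced once $O(\log(s/\eps))$ random bits are prepended to the input. The theorem is therefore distribution-free up to this padding.

Taking $\cA$ to be Gaussian elimination gives the following.

\begin{theorem}\label{parity}
For every large $n$ there are a network with one hidden layer of $\poly(n)$ ReLUs, one fixed initialization, a step size $1/\poly(n)$ and $T=\poly(n)$ with the following property. For every $A\subseteq[n]$, run $T$ steps of SGD on uniform inputs labeled by $\pi_A(x)=(-1)^{\sum_{i\in A}x_i}$. With probability at least $1-1/n$, the sign of $N_T$ agrees with $\pi_A$ on all but a $1/n$ fraction of $X$.
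\end{theorem}

Statistical query (SQ) algorithms need exponential resources for this task \cite{Kearns}. So SQ lower bounds do not govern SGD even on one hidden layer. Any proof that such networks fail on the class of parities must use an assumption on the initialization or on the training parameters.

Our starting point is an idea of Nachum and Yehudayoff \cite{NY}, who chose one initialization to serve the entire class of symmetric functions. Their neurons have equal weights and staggered biases, so that they separate the Hamming spheres. Their step size is so small that one layer learns while the other barely moves. The number of steps does not depend on the step size, so it can be made small at no cost. We apply this separation of speeds to each neuron individually, in both directions. It gives every neuron its own learning rate, on the layer of our choice.

The proof goes as follows. We view the first $O(\log(s/\eps))$ bits of an example as a random address. Most neurons are active on few addresses, and two neurons affect each other only through the residual at addresses they share. Since $\tx\cdot\tx'\ge1$ for all inputs, an update raises a neuron's pre-activation everywhere or lowers it everywhere. A neuron can thus act as a one-time switch. A push down silences it forever. A push up exposes it to an address with a huge residual, after which it grows enough to push other switches. Switches record a sample and evaluate $\cA$ on it, one gate at a time.

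It remains to turn the output bits into hidden weights. For this, the last switches shape the residual on small Hamming balls. Neurons with equal weights and staggered biases accumulate the desired vectors from the gradients on these balls, and apply them on the rest of the cube.

\subsection{Background}

The idea of using SGD updates as the memory of an emulated algorithm is due to \cite{AS}, as is the device of padding the input with random bits. The result was extended to mini-batches in \cite{AKMSS}. Both works evaluate the algorithm in a forward pass, so their networks are as deep as its circuit. In return they allow arbitrary hypotheses and need less padding (two bits in \cite{AS} and none in \cite{AKMSS}). The work \cite{GKKZ} treats algorithms with constant-size programs, using recurrent convolutional networks of polynomial depth in which one layer is trained. We know of no earlier emulation result for networks of constant depth.

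For shallow networks, positive results on parities under the uniform distribution cover polynomially many targets. Sparse parities are studied in \cite{Barak}. The full parity is learned in \cite{NY}, and parities of all but $O(1)$ bits in \cite{AB,ACHK}. The recent papers \cite{BS,Bar} still attribute the learning of general parities by SGD to highly specialized networks.

On the negative side, \cite{SVWX} proves SQ lower bounds, and \cite{AS,ACHK,SS} treat gradient methods with added noise. Lower bounds for unmodified SGD appear in \cite{BS}, under an assumption of i.i.d.\ initialization. None of these conflicts with our results.

Two smaller ingredients are also known. Rescaling a model to keep it close to its linearization, and cancelling its initial output by negated copies, are familiar from lazy training \cite{COB}. The telescoping identity behind Lemma~\ref{spheres} appears in \cite{Bar}, where it helps to separate learned features from fixed ones.

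\section{Representations}

This section shows how to represent one term $\ReLU(u\cdot\tx)$ in a form that SGD can later write into the network. Fix $k\ge7$ with $5k+2\le n$ and $2^k\ge2n$, and a $(5k+2)$-balanced $\cD$.

The \emph{address} of $x$ consists of its first $5k+2$ bits, split into blocks
$$(z(x),e(x),d(x),c(x))\in\{0,1\}^2\times\{0,1\}^{3k}\times\{0,1\}^k\times\{0,1\}^k .$$
We identify an address with the set of inputs that have it. Each address has probability $q=2^{-5k-2}$. We write $\dist$ for Hamming distance. The distance from $x$ to a fixed subcube is an affine function of $x$.

For $z\in\{0,1\}^2$, let $\bar e(z)\in\{0,1\}^{3k}$ be the all-zeros string if $z_1=z_2$ and the all-ones string otherwise. Let $z^{(a)}$ be $z$ with bit $a$ flipped, so that $\bar e(z^{(a)})$ is the complement of $\bar e(z)$. The \emph{rim} is the set of inputs with $\dist(e(x),\bar e(z(x)))\ge3k-2$.

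A \emph{unit} is specified by $z\in\{0,1\}^2$ and $\omega\in\{0,1\}^k$. It will represent one term on the inputs with $z(x)=z$. Put
$$\Delta(x)=\dist(e(x),\bar e(z))+\dist(d(x),\omega).$$
The unit has two \emph{ports} $a=1,2$. The \emph{window} of port $a$ is
$$W_a=\{x:\ z(x)=z^{(a)},\ \Delta(x)\le1\}.$$
Windows lie in the rim.

\subsection{Spheres}

For $0\le j\le3k-3$, define the affine functions
\begin{align*}
G_{1,j}(x)&=j-\Delta(x)+(\tfrac32-j)\one[z_1(x)\ne z_1]-4k\,\one[z_2(x)\ne z_2],\\
G_{2,j}(x)&=j-\tfrac12-\Delta(x)+(2-j)\one[z_2(x)\ne z_2]-4k\,\one[z_1(x)\ne z_1].
\end{align*}
The \emph{field} of $G_{a,j}$ is the set where it is nonnegative. It consists of $W_a$, where $G_{a,j}\ge1/2$, and of some inputs with $z(x)=z$ and $\Delta(x)\le3k-3$. The latter are outside the rim. Off its field, $G_{a,j}\le-1/2$.

\begin{lemma}\label{spheres}
Let $z(x)=z$ and $\Delta(x)\le3k-3$. For $B>0$ and numbers $|\delta_{a,j}|<B/2$, let
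$$F_{a,j}=\ReLU(BG_{a,j}(x)+\delta_{a,j})-\ReLU(BG_{a,j}(x)).$$
Then for every real $\delta$,
$$\Big|\sum_j(F_{1,j}-F_{2,j})-\ReLU(\delta)\Big|\le\sum_{a,j}|\delta_{a,j}-\delta| .$$
\end{lemma}

\begin{proof}
The difference $F_{1,j}-F_{2,j}$ equals $0$ for $j<\Delta(x)$, equals $\ReLU(\delta_{1,j})$ for $j=\Delta(x)$, and equals $\delta_{1,j}-\delta_{2,j}$ for $j>\Delta(x)$.
\end{proof}

\subsection{Features}

The next lemma lets us control the residual on a window from outside it.

\begin{lemma}\label{features}
Each port $a$ has $k+n+2$ \emph{features} $\phi$, each the ReLU of an affine function, and distinct addresses $b_\phi$, called \emph{buses}, with the following properties.
\begin{itemize}
\item[--] Each $b_\phi$ has $z$-block $z^{(a)}$ and $d$-block $\omega$. Its $e$-block is $\bar e(z)$ with the first two bits flipped.
\item[--] Each $\phi$ is at most $n$, is positive on $W_a$, lies in $[1/2,1]$ on $b_\phi$, and vanishes elsewhere.
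\item[--] On $W_a$, each of $x_0,\dots,x_n$ is a linear combination of the features with coefficients at most $2k$ in absolute value.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Delta'$ be the weighted version of $\Delta$ in which the first two bits of $e$ have weight $k+1$ and all other bits have weight $k+2$. Then $\Delta'\le k+2$ when $\Delta\le1$, and $\Delta'=2k+2$ when exactly these two bits differ. Otherwise $\Delta'\ge2k+3$.

The features are indexed by the following strings $c\in\{0,1\}^k$: the zero string, the unit vectors $\iota_1,\dots,\iota_k$, and $n+1$ further strings $c^0,\dots,c^n$. Let $\beta_c=(1+x_j)/2$ if $c=c^j$, and $\beta_c=1/2$ otherwise. Set
$$\phi_c(x)=\ReLU\Big(\beta_c(x)-\dist(c(x),c)+2k+2-\Delta'(x)-(2k+3)\dist(z(x),z^{(a)})\Big),$$
and give its bus the $c$-block $c$. The first two properties follow from the three cases for $\Delta'$. For fixed $x\in W_a$, the number $\phi_c(x)-\beta_c(x)$ is an affine function of the index $c$. Hence on $W_a$,
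$$\phi_{c^j}-\sum_{l=1}^k c^j_l\,\phi_{\iota_l}+(|c^j|-1)\phi_0=\beta_{c^j}-\tfrac12=\tfrac12x_j . \qedhere$$
\end{proof}

\subsection{Coefficients}

Fix a port, with window $W$, and an integer $R$. To each feature attach $2R^2$ \emph{sources}, which will later be neurons. A source $w$ has a feature $\phi_w$, an address $p_w$ and a sign $\sigma_w$. Each feature has $R^2$ sources of each sign. Put
$$\mu_w=\E[\tx\mid x\in p_w],\qquad \kappa_w=\E\big[(\mu_w\cdot\tx)\,\phi_w(x)\mid x\in b_{\phi_w}\big]\in[\tfrac12,n+1].$$
For a set $\cS$ of sources of the port, put
$$V_\cS(x')=\frac1R\sum_{w\in\cS}\sigma_w\kappa_w\,\E\big[\phi_w(x)\,(\tx\cdot\tx')\mid x\in W\big].$$
We shall see that SGD writes $V_\cS$ into the network when exactly the sources in $\cS$ are turned on. Any affine function can be approximated in this way.

\begin{lemma}\label{coeff}
For $0<\eps_1<1$ there are $R,m'=\poly(s/\eps_1)$ and a $\poly(s/\eps_1)$-time algorithm with the following property. It receives a vector $u$ with $\|u\|\le s$, the port and the addresses of its sources, and $m'$ independent inputs drawn from $\cD$. It outputs a set $\cS$ such that
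$$\E\big[(V_\cS(x)-u\cdot\tx)^2\mid z(x)=z\big]\le\eps_1^2 .$$
With probability at least $1-\eps_1$ over the $m'$ inputs, it succeeds for all $u$, all ports and all addresses simultaneously.
\end{lemma}

\begin{proof}
Suppose first that $\cD$ is known. Let $\bar x$ be $\tx$ with the coordinate $z_a$ deleted, where $a$ is the port. If $x\in W$ and $z(x')=z$, then $x$ and $x'$ differ in that coordinate, so $\tx\cdot\tx'=\bar x\cdot\bar x'$. Also $u\cdot\tx'=\bar u\cdot\bar x'$ for a fixed vector $\bar u$ with $\|\bar u\|\le2s$. Let
$$\Sigma=\E[\bar x\bar x^\top\mid W],\qquad \rho=\frac{\eps_1^2}{64n^3s^2},\qquad \lambda=(\Sigma+\rho I)^{-1}\bar u,\qquad f(x)=(\bar u-\Sigma\lambda)\cdot\bar x .$$
Every eigenvalue $\nu$ of $\Sigma$ satisfies $\nu\rho^2/(\nu+\rho)^2\le\rho/4$. Therefore $\E[f^2\mid W]\le\rho s^2$.

Compare the laws of $\bar x$ given $W$ and given $z(x)=z$. Under the first, the pair $(e,d)$ is uniform on a ball of radius one. Under the second it is uniform on $\{0,1\}^{4k}$. Under both it is independent of the other coordinates, and these have the same law. Fix the other coordinates. Since $f$ is affine, each of its values is a combination of its $4k+1$ values on the ball, with squared coefficients summing to at most $(4k+1)^2$. By Cauchy--Schwarz,
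$$\E[f^2\mid z(x)=z]\le(4k+1)^3\,\E[f^2\mid W]\le\eps_1^2/64 .$$

We have $\|\lambda\|\le2s/\rho$. So by Lemma~\ref{features}, on $W$ we can write $\lambda\cdot\bar x=\sum_\phi\lambda_\phi\phi$ with $|\lambda_\phi|\le2n^2s/\rho$. Take $R\ge\max\{4n^2s/\rho,\,64n^4/\eps_1\}$. For each $\phi$, add to $\cS$ sources of $\phi$ whose sign is that of $\lambda_\phi$, until $R^{-1}\sum\sigma_w\kappa_w$ is within $(n+1)/R$ of $\lambda_\phi$. There are enough sources because $\kappa_w\ge1/2$. On the inputs with $z(x)=z$, the function $V_\cS$ is now within $8n^4/R\le\eps_1/8$ of $(\Sigma\lambda)\cdot\bar x$. The mean square error is thus at most $\eps_1^2/16$.

For unknown $\cD$, run this procedure for the distribution whose address is uniform and whose other bits independently follow the empirical law of the $m'$ inputs. For every fixed $\cS$ and $u$, the mean square error is a polynomial of constant degree in the moments $\E[x_ix_j]$ of the non-address bits. The absolute values of its coefficients sum to $\poly(s,R)$. It therefore suffices that all empirical moments be accurate to within $\eps_1^2/\poly(s,R)$. Hoeffding's inequality provides $m'$.
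\end{proof}

\section{Training and Generalization}

We now build the initialization and follow SGD from it. By adding zero terms, write the hypothesis of $\cA$ as
$$H(x)=\sum_{i=1}^{2s}(-1)^i\ReLU(u_i\cdot\tx).$$
We may assume that $\eps$ is a power of two. Let $\eps_1=\eps^2/(100sn)$, and take $R$ and $m'$ from Lemma~\ref{coeff}.

\subsection{Specifications}

\subsubsection*{The circuit}
For each $z\in\{0,1\}^2$ and $i\le2s$ create a unit, with its own uniformly random $\omega$. Give its first port the sign $(-1)^i$ and its second port the opposite sign.

Consider the following computation on $m+m'$ examples. Run $\cA$ on the first $m$ of them. Then, for each port of sign $\sigma$ in a unit with index $i$, apply Lemma~\ref{coeff} to $\sigma u_i$ and the last $m'$ inputs. Output one bit per source, telling whether it was selected.

Implement this by a circuit of NOR gates with fan-in and fan-out at most two, in which output gates have no successors. Its inputs are the bits of the examples and some \emph{constants}. The constants hold the random bits of $\cA$, the strings $\omega$ and the addresses $p_w$, all of which are drawn at initialization. The size of the circuit is at most some $G=\poly(s/\eps)$, for every $k\le n$. Number its gates in topological order.

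\subsubsection*{The switches}
The \emph{switches} are the vertices of the following directed graph. Each switch $v$ has a sign $\sigma_v$ and at most two successors, and some switches are \emph{primed}.
\begin{itemize}
\item[--] Each input and each gate of the circuit is a switch of sign $+$, and each wire is an edge. A constant is primed if its value is $1$. Each of the $m+m'$ examples has a \emph{group} of $n+2$ input switches, called \emph{sensors}, for $x_0,x_1,\dots,x_n$ and $\one[y=1]$.
\item[--] The \emph{clock} is a path of $2L(G+2)$ switches with signs $+,-,+,\dots$, where $L$ is chosen below. Its first switch is primed. Its switch number $2Lj$ has an edge to gate $j$.
\item[--] Each source is a switch. A source of sign $-$ receives an edge from its output gate. A source of sign $+$ is joined to its output gate through one intermediate switch of sign $-$.
\end{itemize}

Each switch $v$ gets an \emph{entry} address $i_v$ and a \emph{power} address $p_v$. The sensors of a group share both. Apart from this sharing, the addresses of non-source switches are uniform and independent. For a source, each of the two addresses is obtained from the bus of its feature by replacing the $d$-block with a fresh uniform string.

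Let $I_v$ be the smallest subcube containing $i_v$ and $p_v$. Let $Q_v$ be the smallest subcube containing $I_v$, the entries of the successors of $v$, and, if $v$ is a source, its bus. Let $\Pi_v=I_v\setminus i_v$ if $v$ is a sensor, and $\Pi_v=p_v$ otherwise.

Given a large number $M$, define a function $P$ of the address by
$$P=\begin{cases}
\sigma_vM^{13}&\text{on $\Pi_v$, if $v$ is a source},\\
\sigma_vM^{6}&\text{on $\Pi_v$, for every other switch $v$},\\
M^2&\text{on the entry of a primed switch},\\
1+1/M&\text{on the entry of a group},\\
0&\text{elsewhere}.
\end{cases}$$
If two of these assignments conflict, an event that we discard below, set $P=0$.

\subsubsection*{The network}
We use three kinds of neurons. A \emph{mobile} neuron with sign $\sigma$, rate $\eta$ and affine function $\zeta^0$ starts with $a=\sigma\sqrt{\eta/h}$ and $w\cdot\tx=\sqrt{h/\eta}\,\zeta^0(x)$. A \emph{linear} neuron with rate $\eta$ and feature $\phi=\ReLU(\psi)$ starts with $a=0$ and $w\cdot\tx=\sqrt{\eta/h}\,\psi(x)$. A \emph{fixed} neuron is not rescaled. The output bias starts at $0$, and the hidden layer is as follows.
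\begin{enumerate}
\item Each switch $v$ is a mobile neuron with sign $\sigma_v$, rate $M^{-4}$ and
$$\zeta^0_v(x)=\theta_v\big(1-2\dist(x,i_v)-2\chi_v(x)\big)-M^{1.5}\dist(x,I_v)-M^{10}\dist(x,Q_v).$$
For a sensor of $x_j$ we set $\chi_v=1-x_j$ and $\theta_v=M^{-6}$. For a sensor of a label, $\chi_v=0$ and $\theta_v=M^{-4.5}$. For all other switches, $\chi_v=0$ and $\theta_v=M^{-3}$.
\item Each feature of each port is a linear neuron with rate $M^{-1}$.
\item Each $G_{a,j}$ of each unit gives a mobile \emph{sphere neuron}. It has the sign of its port, $\zeta^0=M^{10}G_{a,j}$, and rate
$$\eta_*=\frac{6}{M^8(qT)^3\,|W|\,R},$$
where $|W|=(4k+1)2^k$ is the number of addresses in a window.
\item Each mobile neuron has a fixed companion $-\sigma\ReLU(\zeta^0)$. Each address $r$ has a fixed neuron $-P(r)\ReLU(1-\dist(x,r))$.
\end{enumerate}
The initial network therefore computes $-P$.

\subsubsection*{The parameters}
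The \emph{tags} are the strings $\omega$ and the $d$-blocks of the entries and power addresses. Shared addresses are counted once, so the tags are independent and uniform. Let $J=L\cdot\poly(s/\eps)$ bound both the number of tags and the number of switches. We choose the parameters in the following order.

First take $L=O(\log(s/\eps))$ with $J^22^{-L}\le\eps/20$. Next take $k=O(\log(s/\eps))$ with $k\ge7$, $2^k\ge2n$ and
\begin{equation}\label{kchoice}
3J^8(1-2^{-7})^{\lfloor k/3\rfloor}+J(15/16)^k+2s\exp(-k/4)\le\eps^2/40 .
\end{equation}
The constant $C$ in Theorem~\ref{main} is chosen so that $5k+2\le\ell$. This determines the width. Then take $\gamma=1/\poly(s/\eps)$ small enough for Lemma~\ref{write}. Let $T_0=20J/(q\eps)$, and take $T\ge T_0/\gamma$ large enough for Lemma~\ref{typical}. In particular $\gamma qT\ge1$. Finally, set
$$K=T\cdot\text{width}\cdot(n+1)^2,\qquad M=K^{100},\qquad h=M^{-200}.$$
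All these numbers and their reciprocals are $\poly(s/\eps)$. We have $M^{-9}\le\eta_*\le M^{-8}$.

\subsection{Typical Runs}

Let $(x^t,y^t)_{t\ge0}$ be the stream of examples. A set is \emph{visited} at time $t$ if it contains $x^t$. The \emph{captured example} of a group is the first example that visits its entry. If an earlier group has the same entry, we instead draw a fresh example conditioned on that address. The entries of the groups are uniform and independent, as are the addresses of a sample from $\cD$. The captured examples thus have law $\cD^{m+m'}$, independently of the random bits of $\cA$. The coupling in Theorem~\ref{main} takes $H$ to be the output of $\cA$ on the first $m$ of them.

List the addresses along the clock in the order entry, power, entry, power, and so on. \emph{Tick} $0$ occurs just before training. Tick $j$ is the first visit, after tick $j-1$, to the $j$th address on the list. There are $4L(G+2)$ ticks after tick $0$.

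\begin{lemma}\label{typical}
For a suitable $T=\poly(s/\eps)$, with probability at least $1-\eps$ all of the following hold.
\begin{enumerate}
\item[(E1)] Any two disjoint families of at most four tags span subcubes of $\{0,1\}^k$ at distance at least $3$.
\item[(E2)] The last tick occurs before time $T_0$. For every $j$, every entry and power address outside the clock is visited between ticks $j$ and $j+L$.
\item[(E3)] For every sensor $v$, the first visit to $I_v$ that follows the first visit to $i_v$ is in $\Pi_v$.
\item[(E4)] For all $t\le T$, all addresses $r$ and all $0\le i,j\le n$,
$$\Big|\sum_{\tau<t}\one[x^\tau\in r]\,x^\tau_ix^\tau_j-tq\,\E[x_ix_j\mid r]\Big|\le\gamma qT .$$
\item[(E5)] The algorithm of Lemma~\ref{coeff} succeeds on the last $m'$ captured inputs.
\item[(E6)] The union of the cubes $Q_v$ has probability at most $\eps/4$.
\end{enumerate}
\end{lemma}

The proof is routine and appears in Appendix~\ref{app}. From now on we assume (E1)--(E6), and the argument is deterministic. We first record how the different sets meet.
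\begin{enumerate}
\item[(a)] Suppose $u\ne v$ are not in a common group. Then $Q_u$ misses $\Pi_v$ and $I_u$ misses $I_v$. Also, $Q_u$ meets $I_v$ only if $u$ is a predecessor of $v$. In particular, $\sigma_uP\ge0$ on $Q_u$.
\item[(b)] The cube of a non-source switch $u$ meets the cube of a source $w$ only if $u$ is the predecessor of $w$.
\item[(c)] The windows are pairwise disjoint, and they miss all buses and all cubes $Q_v$. The buses are distinct. A bus $b_\phi$ lies in no $I_v$, and it lies in $Q_v$ only if $v$ is a source of $\phi$.
\item[(d)] Windows, buses and cubes of sources lie in the rim.
\end{enumerate}
Part (d) holds by construction. The rest follows from (E1) whenever the two sets involve no common tag, since the $d$-block in a window is within distance one of $\omega$. Two sets that share the tag $\omega$ but belong to different ports differ in the $z$-block. Within one port, the $e$-block separates the window from the buses and the cubes of sources, and the $c$-block separates different features.

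\subsection{Freezing One Layer of Each Neuron}

For a mobile neuron let $\zeta^t(x)=\sqrt{\eta/h}\;w^t\cdot\tx$. It is \emph{active} at $x$ if $\zeta^t(x)>0$, and its \emph{contribution} is
$$F^t=\sigma\big(\ReLU(\zeta^t)-\ReLU(\zeta^0)\big).$$
For a linear neuron let $\alpha^t=\sqrt{\eta/h}\;a^t$, with contribution $F^t=\alpha^t\phi$. It is active where $\phi>0$. Let $g_t$ be the residual at step $t$. We write $\pm E$ for a quantity of absolute value at most $E$.

The next lemma is our version of the stability lemma of \cite{NY}. It is the only place where $h$ and the perturbations appear.

\begin{lemma}\label{freeze}
For all $t\le T$ and $x\in X$, we have $|g_t|\le2M^{13}$ and
\begin{align}
\zeta^t(x)&=\zeta^0(x)+\eta\sum_{\tau<t}\sigma g_\tau\,\one[\zeta^\tau(x^\tau)>0]\,(\tx^\tau\cdot\tx)\pm M^{-10},\label{mob}\\
\alpha^t&=\eta\sum_{\tau<t}g_\tau\,\phi(x^\tau)\pm M^{-10},\label{lin}\\
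y-N_t(x)&=y+P(x)-\sum F^t(x)\pm M^{-10}.\label{res}
\end{align}
The last sum is over all mobile and linear neurons.
\end{lemma}

\begin{proof}
Write each neuron as $\alpha\ReLU(\zeta)$, with $\alpha=\lambda a$ and $\zeta=w\cdot\tx/\lambda$. Take $\lambda^2=h/\eta$ for mobile neurons, $\lambda^2=\eta/h$ for linear neurons, and $\lambda=1$ for fixed neurons. Step $\tau$ adds
$$\lambda^2h\,g_\tau\ReLU(\zeta(x^\tau))\ \text{ to }\alpha,\qquad \lambda^{-2}h\,g_\tau\,\alpha\,\one[\zeta(x^\tau)>0]\,(\tx^\tau\cdot\tx)\ \text{ to }\zeta(x).$$
The prefactor $\lambda^{\pm2}h$ equals $\eta$ for the $\zeta$ of a mobile neuron and for the $\alpha$ of a linear neuron. For all other quantities, including the output bias, it is at most $h$. Call these other quantities slow. A perturbation changes any $\alpha$ or $\zeta(x)$ by at most $(n+1)\sqrt h$.

Assume inductively that so far $|g|\le2M^{13}$ and all $|\alpha|,|\zeta(x)|\le M^{14}$. Then each slow quantity has moved by at most $M^{-99}$. Replacing the slow quantities by their initial values and dropping the perturbations gives \eqref{mob}--\eqref{res}, with errors below $M^{-80}$. All rates are at most $M^{-1}$. So by \eqref{mob} and \eqref{lin}, the remaining quantities have moved by at most $4KM^{12}$, and the contributions sum to at most $4KM^{12}$ in absolute value. Since $|P|\le M^{13}$, the induction continues.
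\end{proof}

The \emph{movement} of a mobile neuron is $\max_x|\zeta^t(x)-\zeta^0(x)|$, and that of a linear neuron is $\max_x|F^t(x)|$. The movement bounds the contribution. Since $1\le\tx\cdot\tx'\le n+1$ and $\phi\le n$, the lemma gives the following estimate.
\begin{quote}
$(\ast)$ For $\Gamma\ge1$, the steps with $|g|\le\Gamma$ account for a total movement of at most $2K\eta\Gamma$ in any family of neurons of rate at most $\eta$.
\end{quote}
In the same way, the steps with $\sigma g\ge-\Gamma$ lower the function $\zeta$ of a mobile neuron by at most $2K\eta\Gamma$ in total.

\begin{lemma}\label{crude}
Up to time $T$, the total movement is at most $M^{9.1}$ for the sources, $M^{8.2}$ for the linear neurons, $M^{5.2}$ for the non-source switches, and $M^{0.4}$ for the sphere neurons. A switch $v$ is never active outside $Q_v$. A sphere neuron is always active on its window and never active outside its field.
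\end{lemma}

\begin{proof}
The claims on activity follow from the bounds, because of the factors $M^{10}$ in the initialization. We prove the bounds by induction on time, using \eqref{res} and $(\ast)$. Sources see residuals of size at most $2M^{13}$. By (a) and (c), no other mobile or linear neuron is active on the power address of a source, so these neurons see at most $2M^{9.1}$. The field of a sphere neuron misses the cubes of the sources, so it sees at most $2M^{8.2}$. The four totals are thus at most $4KM^9$, $4KM^{8.1}$, $4KM^{5.1}$ and $4KM^{0.2}$.
\end{proof}

By (d), it follows that $|g|\le2M^6$ outside the rim.

\subsection{Switching}

We describe an ideal process, and then show that the neurons follow it. In the ideal process every switch is \emph{armed}, \emph{lit}, \emph{fired} or \emph{dead}. All switches start armed. On an example $(x,y)$ they change state simultaneously, by the following rules only.
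\begin{itemize}
\item[--] A lit switch $v$ fires if $x\in\Pi_v$.
\item[--] Let $v$ be an armed switch that is not a sensor, and let $x\in i_v$. It becomes lit if it is primed or has a fired predecessor of the opposite sign. Otherwise it dies if it has a fired predecessor of its own sign.
\item[--] On the first visit to the entry of a group, the sensors whose bit equals $1$ become lit. On a later visit, an armed sensor $v$ dies if $\chi_v(x)=0$.
\end{itemize}

\begin{lemma}\label{logic}
Evaluate the circuit on the captured examples. In the ideal process, each selected source fires before time $T_0$, and the other sources stay armed. No source fires before all examples are captured. While a switch is armed or lit, all its fired predecessors have the same sign.
\end{lemma}

\begin{proof}
Clock switch number $j$ fires at tick $2j$. By (E2), all examples are captured by tick $L$, and the inputs of value $1$ fire by tick $2L$. Inputs of value $0$ never fire.

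We claim that gate $j$ fires by tick $4Lj+2L$ if its value is $1$, and never fires otherwise. Its predecessor in the clock has sign $-$ and fires at tick $4Lj$. Suppose that some input of the gate has value $1$. By induction this input fires by tick $4Lj-2L$. The gate is then dead by tick $4Lj-L$, before the clock reaches it. Suppose instead that all its inputs have value $0$. They never fire, so the gate is lit by tick $4Lj+L$ and fires by tick $4Lj+2L$. In neither case does an armed or lit gate have fired predecessors of both signs.

Switches other than gates have at most one predecessor. A selected source fires at most $4L$ ticks after the deadline of its output gate, hence before the last tick. No gate, and so no source, fires before tick $4L$.
\end{proof}

\begin{lemma}\label{follow}
At every time $t\le T$, each switch $v$ satisfies the condition of its state in the ideal process:
\begin{itemize}
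\item[--] armed: its movement is at most $\theta_v/2$;
\item[--] lit: $\zeta_v^t>0$ on $I_v$;
\item[--] fired: $\zeta_v^t\ge M^2/2$ on $Q_v$;
\item[--] dead: $\zeta_v^t<0$ everywhere.
\end{itemize}
Moreover, a switch that has not fired has movement at most $M^{1.4}$.
\end{lemma}

\begin{proof}
We use induction on time. The hypothesis has three consequences. An armed switch is active exactly at the inputs $x\in i_v$ with $\chi_v(x)=0$. A switch that has not fired is inactive, and contributes nothing, outside $I_v$. A fired switch satisfies $\sigma_vF_v\ge M^2/3$ on $Q_v$. We also use that $\zeta^0_v\le\theta_v$ everywhere and $\zeta_v^0\ge-K\theta_v$ on $I_v$.

\emph{Movement before firing.} Until it fires, $v$ is updated only on $I_v\setminus\Pi_v$. There $|P|\le M^2$. By (a) and (c), no linear neuron and no source other than $v$ contributes there. So $|g|\le2M^{5.2}$, and by $(\ast)$ the movement is at most $4KM^{1.2}\le M^{1.4}$.

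\emph{Switches that are not sensors.} By (a), (c) and \eqref{res}, on $I_v$ we have
\begin{equation}\label{local}
g=P-F_v-\sum_uF_u\pm2M^{0.4},
\end{equation}
where $u$ ranges over the fired predecessors of $v$.

Let $v$ be armed and let its entry be visited. If $v$ is not primed and has no fired predecessor, then $|g|\le3M^{0.4}$. All such steps together move it by at most $6KM^{-3.6}\le\theta_v/2$. Otherwise, by Lemma~\ref{logic}, the large terms in \eqref{local} have a common sign. If the rules kill $v$, then $\sigma_vg\le-M^2/4$. By \eqref{mob}, $\zeta_v$ drops everywhere by at least $M^{-2}/4$. It becomes negative, and no later step enters the sum in \eqref{mob}. If the rules light $v$, then $\sigma_vg\ge M^2/4$, and $\zeta_v$ rises everywhere by at least $M^{-2}/4$.

While $v$ is lit, its fired predecessors have the opposite sign. So \eqref{local} gives $\sigma_vg\ge-2M^{1.4}$ on $I_v$. Hence on $I_v$,
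$$\zeta_v\ge M^{-2}/4-2KM^{-3}-4KM^{-2.6}>0 .$$

\emph{Sensors.} We first bound the sphere neurons as long as no source has fired. During this period no switch contributes on a bus or a window. By induction and $(\ast)$, the linear neurons see residuals of size at most $2M^{0.4}$ and have total movement at most $1$. The sphere neurons therefore see at most $2M^6$, and their total movement is at most $4KM^{-2}$.

The first visit to the entry of a group falls in this period, and its sensors have not been active before. At that visit,
$$g=y+1+M^{-1}\pm M^{-1.8}.$$
If $x_j=0$, the sensor of $x_j$ is inactive and stays armed. If $x_j=1$, it rises everywhere by at least $M^{-5}/2>2K\theta_v$, so it becomes positive on $I_v$. If $y=1$, the sensor of the label rises by at least $M^{-4}>2K\theta_v$. If $y=-1$, it moves by at most $KM^{-5}\le\theta_v/2$.

By (E3), the next visit to $I_v$ is in $\Pi_v$. All lit sensors of the group fire at that step, and the sensor of $x_0$ is among them. All sensors have sign $+$, so from then on $g\le-M^2/4$ at the entry. An armed sensor that is active at such a visit becomes negative everywhere, as above.

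\emph{Firing.} Let $v$ be a non-source switch. By (a), (c) and Lemma~\ref{crude}, $\sigma_vg\ge0.9M^6$ on $\Pi_v$ at all times. Just before $v$ fires, $\zeta_v\ge-KM^{1.5}$ on $Q_v$. The firing step adds at least $0.9M^2$ everywhere.

Afterwards $\sigma_vg\ge-2M^{5.2}$ on $Q_v$. Indeed, $\sigma_vP\ge0$ there, and no linear neuron contributes. By (b), the only source that can contribute is a successor $w$ of $v$, and it has the opposite sign. If $w$ has not fired then $|F_w|\le M^{1.4}$, and if it has fired then it only increases $\sigma_vg$. All later steps thus lower $\zeta_v$ by at most $4KM^{1.2}$, so $\zeta_v$ stays above $M^2/2$ on $Q_v$.

For a source, the firing step adds at least $0.9M^9$. Later steps have $\sigma_vg\ge-2M^{9.1}$, so they remove at most $4KM^{5.1}$.
\end{proof}

\subsection{Writing the Hypothesis}

The computation ends within the first $\gamma T$ steps. In the remaining time the selected sources grow linearly, the linear neurons grow quadratically, and the sphere neurons move cubically.

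\begin{lemma}\label{write}
Consider a port with sign $\sigma$, and let $\cS$ be its set of selected sources. If $\gamma\le\eps_1/\poly(n,R)$ for a suitable polynomial, then every sphere neuron of the port satisfies
$$\zeta^T(x)-\zeta^0(x)=\sigma V_\cS(x)\pm\eps_1\qquad\text{for all }x\in X.$$
\end{lemma}

\begin{proof}
Let $A=qT$, so that $\gamma A\ge1$. Write $O^*(\gamma)$ for a quantity bounded by $\gamma\cdot\poly(n,R)$. Let $f$ be a polynomial of degree at most two whose coefficients have absolute sum $\|f\|$. Summation by parts turns (E4) into
\begin{equation}\label{lln}
\sum_{\tau<t}\Big(\frac\tau T\Big)^j\one[x^\tau\in r]\,f(x^\tau)=A\Big(\frac{(t/T)^{j+1}}{j+1}\,\E[f\mid r]\pm3\gamma\|f\|\Big),\qquad j=0,1,2.
\end{equation}
By (E4), each address is also visited at most $2A$ times in total, and at most $2\gamma A$ times before $T_0$.

\emph{Sources.} By Lemma~\ref{follow} and (c), a source contributes nothing on its bus unless it has fired. We claim that for $w\in\cS$, all $t\le T$ and all $x$ in its bus,
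\begin{equation}\label{one}
F_w^t(x)=\sigma_wM^9A\Big(\frac tT\,\mu_w\cdot\tx+O^*(\gamma)\Big).
\end{equation}
Before $w$ fires this holds because $t\le\gamma T$. From the firing step on, $w$ is active at every visit to $p_w$, and there $\sigma_wg=M^{13}\pm2M^{9.1}$. The terms $M^{13}$ give \eqref{one}, by \eqref{mob} and \eqref{lln} with $j=0$. At most $2\gamma A$ visits are missed. The remaining terms of \eqref{mob}, including $\zeta^0_w(x)$, total at most $M^6\le\gamma M^9A$.

\emph{Linear neurons.} Let $\phi$ be a feature of the port and let $\cS_\phi$ be its selected sources. On $b_\phi$ we have $g=-\sum_{w\in\cS_\phi}F_w\pm2M^{8.2}$. On the window $W$ we have $|g|\le2M^{8.2}$. The terms of size $2M^{8.2}$ change $\alpha_\phi$ by at most $4KM^{7.2}\le\gamma M^8A^2$. The function $(\mu_w\cdot\tx)\phi(x)$ is quadratic on $b_\phi$. So \eqref{lin}, \eqref{one} and \eqref{lln} with $j=1$ give
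$$\alpha_\phi^t=-M^8A^2\Big(\frac{(t/T)^2}{2}\sum_{w\in\cS_\phi}\sigma_w\kappa_w+O^*(\gamma)\Big).$$

\emph{Sphere neurons.} By (c), only the features of this port and sphere neurons contribute on $W$, and $P=0$ there. At a visit to $W$ at time $t$, therefore,
$$g_t=M^8A^2\Big(\frac{(t/T)^2}{2}\sum_{w\in\cS}\sigma_w\kappa_w\,\phi_w(x^t)+O^*(\gamma)\Big).$$
The neuron is active at every such visit. The rest of its field is outside the rim, and the visits there move it by at most $4KM^{-2}\le\gamma$. Apply \eqref{mob}, and \eqref{lln} with $j=2$ to each address in $W$. We get
$$\zeta^T(x)-\zeta^0(x)=\sigma\eta_*M^8A^3|W|\Big(\frac R6\,V_\cS(x)+O^*(\gamma)\Big)\pm2\gamma=\sigma V_\cS(x)+O^*(\gamma),$$
by the choice of $\eta_*$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{main}]
The initialization depends only on $\cA$, $n$ and $\eps$. It can be sampled in polynomial time, since Lemma~\ref{freeze} tolerates rounding its square roots. With probability at least $1-\eps$, the events (E1)--(E6) hold.

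Call $x$ good if it lies in no cube $Q_v$ and satisfies $\Delta(x)\le3k-3$ for each of the $2s$ units with $z=z(x)$. For a fixed unit, $\Delta(x)$ is binomial with parameters $4k$ and $1/2$. It exceeds $3k-3$ with probability at most $\exp(-k/4)$. By (E6) and \eqref{kchoice}, a random $x$ is good with probability at least $1-\eps/2$.

A good $x$ is outside the rim and has $P(x)=0$. Only the sphere neurons of the units with $z=z(x)$ contribute at $x$. For such a neuron, in the unit with index $i$, let $\delta_{i,a,j}=\zeta^T-\zeta^0$. Apply \eqref{res}, and Lemma~\ref{spheres} with $B=M^{10}$ and $\delta=u_i\cdot\tx$. This gives
$$|N_T(x)-H(x)|\le M^{-10}+\sum_{i,a,j}|\delta_{i,a,j}(x)-u_i\cdot\tx| .$$
The sources of a port of sign $\sigma$ were selected for the vector $\sigma u_i$. So by Lemma~\ref{write} and (E5), each summand has expectation at most $2\eps_1$ given $z(x)$. There are at most $12sk$ summands, and hence
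$$\E\big[|N_T(x)-H(x)|\,\one[x\text{ is good}]\big]\le M^{-10}+24sk\eps_1\le\eps^2/2 .$$
By Markov's inequality, the good inputs with $|N_T-H|>\eps$ have probability at most $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{parity}]
Let $\cA$ read $m=2n$ examples and find a consistent parity by Gaussian elimination. For integers $0\le t\le n$,
$$(-1)^t=\ReLU(1)-\ReLU(2t)+\sum_{j=1}^{n-1}(-1)^{j+1}\ReLU(4t-4j).$$
So $\cA$ can output this parity as a network, and it is a learner of size $\poly(n)$. Apply Theorem~\ref{main} with $\eps=1/(2n)$ and $\ell=n$.

The first $2n$ captured inputs span $\mathbb F_2^n$ except with probability $2^{-n}$. When they do, $H$ is the target. Neither this event nor (E1)--(E6) involves the labels. By averaging, there is one initialization for which all of them hold with probability at least $1-1/n$ over the inputs. This initialization works for every $A$.
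\end{proof}

\begin{remark}
On the exceptional set of inputs the output of $N_T$ can be very large, for example on the power addresses. The guarantee therefore controls the classification error and the square loss of the output clipped to $[-1,1]$. It does not make the unclipped square loss small.
\end{remark}

\section{Conclusion}

The universality of SGD requires neither depth nor a special graph or activation. On balanced inputs, a fully connected ReLU network with one hidden layer can be initialized to match any efficient algorithm that outputs such networks with polynomially bounded weights. The initial weights alone can hold the algorithm.

The initialization is far from those used in practice, and the polynomials are large. The result marks a limit on what lower bounds for SGD can say, and is not a training method.

Several questions remain. The proof uses $\{0,1\}$ inputs, and it uses the square loss to transmit signals of very different sizes. We do not know whether the theorem holds for the hinge loss, whose derivative is bounded. We also do not know whether the logarithmic padding is needed for general distributions, or whether the unclipped loss can be made small as well.

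\appendix

\section{The Probability of a Typical Run}\label{app}

\begin{proof}[Proof of Lemma~\ref{typical}]
We show that each of the six events adds at most $\eps/10$ to the probability of failure.

(E1) Fix two disjoint families of at most four tags. In each coordinate, independently and with probability at least $2^{-7}$, one family is constantly $0$ and the other is constantly $1$. Split the coordinates into three parts of size at least $\lfloor k/3\rfloor$. If each part contains such a coordinate, the distance is at least $3$. There are at most $J^8$ pairs of families, so \eqref{kchoice} applies.

(E2) Condition on addresses that satisfy (E1), so that they are distinct. There are at most $J$ ticks, and each takes expected time $1/q$. By Markov's inequality, the last tick is late with probability at most $\eps/20$. At every step, a given address outside the clock is exactly as likely as the address that the clock awaits. So, starting at any tick, $L$ further ticks precede the next visit to it with probability $2^{-L}$. A union bound gives $J^22^{-L}\le\eps/20$.

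(E3) Given the addresses, the next visit to $I_v$ has a uniform address in $I_v$. This address is $i_v$ with probability $2^{-\dist(i_v,p_v)}$, whose expectation is $(3/4)^{5k+2}$. Take a union bound over the groups and use \eqref{kchoice}.

(E4) By Hoeffding's inequality and a union bound, the probability of failure is at most $2T(n+1)^2q^{-1}\exp(-2\gamma^2q^2T)$. This is at most $\eps/10$ for a suitable $T=\poly(s/\eps)$.

(E5) The captured inputs are independent draws from $\cD$. By Lemma~\ref{coeff}, the probability of failure is at most $\eps_1$.

(E6) The $d$-blocks of the points of $Q_v$ form the subcube spanned by at most four tags. A fixed string lies in this subcube with probability at most $(15/16)^k$. By \eqref{kchoice}, the expected measure of the union is at most $\eps^2/40$. Markov's inequality completes the proof.
\end{proof}

\end{document}
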